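\documentclass[12pt,reqno]{amsart}
\usepackage[margin=2.9cm]{geometry}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\val}{\mathit{value}}
\newcommand{\Gain}{\mathit{Gain}}

\begin{document}

\title[Safe competitive diffusion with many seeds]{The safety value of competitive diffusion\\ with many seeds is EXP-complete on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Janssen and Vautour studied safe strategies for two-player competitive diffusion on trees, with one seed per player. We prove lower bounds for the same game when each player has $k$ seeds and $k$ is part of the input. On unweighted trees, deciding whether the safety value reaches a given rational number is EXP-complete. Hence, unconditionally, no polynomial-time algorithm computes it. There are trees on $n$ vertices where every optimal safe strategy mixes $2^{n^{\Omega(1)}}$ seed sets, and it is NP-hard to approximate the safety value within an additive error of $n^{1-\varepsilon}$. In contrast, if a player simply receives the vertices that are strictly closer to her seeds, then an optimal safe strategy on a tree can be found in polynomial time for any number of seeds.
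\end{abstract}

\maketitle

\section{Introduction}

A company that promotes a product through a social network must choose its first users without knowing which users a rival will approach. {\sl Competitive Diffusion} \cite{Alon2010} models this choice. Each player colours some starting vertices, called seeds, and the colours spread at unit speed. A vertex reached by two colours at once turns grey and passes on neither. A cautious player looks for a {\sl safe strategy}: a random choice of seeds whose expected gain is large whatever the opponent does. The best gain that she can guarantee is the {\sl safety value}.

Janssen and Vautour \cite{JV} studied this problem on trees, for two players with one seed each. They solved complete trees, gave asymptotically tight bounds for spiders with equal legs, and proposed an algorithm for general trees that randomizes over a few vertices near the centroid. They also suggested that their approach should be useful in more general settings. With one seed, the safety value is the optimum of a linear program of polynomial size, so there is no computational barrier. A campaign, however, usually has many seeds. We ask whether the structure of a tree still allows safe strategies to be found efficiently when each player has $k$ of them.

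We show that, for optimal strategies, it does not. When $k$ is part of the input, comparing the safety value of an unweighted tree with a given rational number is EXP-complete (Theorem \ref{ThmMain}). Trees are therefore as hard as arbitrary graphs, and as hard as zero-sum games whose payoffs are given by arbitrary circuits. The resulting lower bound on the running time needs no unproved assumption. The same construction gives trees on $n$ vertices where every optimal safe strategy uses $2^{n^{\Omega(1)}}$ seed sets. It also shows that approximating the value within an additive error of $n^{1-\varepsilon}$ is NP-hard.

The difficulty comes from the treatment of ties. Suppose that a player's gain is instead the number of vertices strictly closer to her seeds than to her opponent's. This differs from her gain in the diffusion only at vertices equidistant from the two seed sets. Yet the game on trees can then be solved in polynomial time for any number of seeds (Theorem \ref{ThmVoronoi}).

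\subsection{Related Work}

Competitive diffusion is due to Alon, Feldman, Procaccia and Tennenholtz \cite{Alon2010}. We use the rules for sets of seeds as stated by Etesami and Ba\c{s}ar \cite{EB}. Games with several seeds under other diffusion rules appear in \cite{GK} and \cite{TAM}. The safe game originates in the manuscript \cite{BJNR}, and \cite{JV} is the work closest to ours.

Most other work concerns pure Nash equilibria with one seed per player. These exist for two players on a tree \cite{SM}, and games with more players on special classes of graphs are treated in \cite{BFT}. On general graphs, deciding their existence is NP-hard \cite{EB}, and W[1]-hard in the number of players \cite{Ito}. The reduction in \cite{EB} confines the players to chosen vertices by attaching many new neighbours to those vertices. We use this idea too, but need a different construction: our graph must remain a tree, and in the safe game the opponent profits from destroying a seed. We know of no earlier hardness result for the safety value.

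Feigenbaum, Koller and Shor \cite{FKS} proved that the value of a zero-sum game given by a circuit is EXP-complete, and Ianovski \cite{Ianovski} extended this to Boolean formulas. Lemma \ref{LemSystems} follows their idea of expressing a long computation by linear conditions on a mixed strategy. Our task is to realize such conditions by diffusion in a tree, where signals that have separated can never meet again. The algorithm of Section \ref{SecVoronoi} applies the method for bilinear games of \cite{Duel} and \cite{Blotto}.

\section{Preliminaries}

\subsection{Competitive Diffusion with Several Seeds}

Let $T$ be a tree with $n$ vertices. Player 1 (she, red) and Player 2 (he, blue) simultaneously choose sets $X$ and $Y$ of $k$ vertices each. At time $0$, the vertices of $X\setminus Y$ are red, those of $Y\setminus X$ are blue, those of $X\cap Y$ are grey, and the rest are white. A vertex that is white at time $t$ turns red at time $t+1$ if it has a red neighbour and no blue one. It turns blue if it has a blue neighbour and no red one, and grey if it has both. No other changes occur. The number of vertices that end red is $\Gain(T,X,Y)$.

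\subsection{Safe Game and Notation}

The {\em safety value} is
\[
\val(T,k)=\max_{\mu}\min_{Y}\ \mathbb{E}_{X\sim\mu}\,\Gain(T,X,Y),
\]
where $\mu$ ranges over the distributions on $k$-sets. A distribution attaining the maximum is a {\em maxmin strategy}. For $k=1$ this is the game of \cite{JV}.

We write $[P]$ for $1$ if the statement $P$ holds and $0$ otherwise. The length of a path is its number of edges. When we join two vertices by a path, its interior vertices are new.

\subsection{Boards}

It is convenient to work first with weighted trees on which the moves are restricted.

\begin{definition}
A {\em board} is a tree with positive vertex weights, in which some leaves, at pairwise distance at least $3$, are {\em terminals}. Each terminal is red or blue, and is either a {\em source} or an {\em option}. Each option has a {\em bonus}, which may be negative. The board also specifies an integer $m\geq1$, at most the number of blue options. The {\em mass} of the board is the sum of its weights and of the absolute values of its bonuses.

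In the game on the board, Player 1 selects any set of red options and Player 2 simultaneously selects $m$ blue options. Sources and selected options have their own colour at time $0$. An option that is not selected takes the {\em opposite} colour at time $1$. The colours spread as usual. The {\em payoff} is the weight of the vertices that end red plus the bonuses of all selected options, red or blue. Player 1 maximizes the expected payoff and Player 2 minimizes it.
\end{definition}

The absolute value of the payoff never exceeds the mass. The next theorem removes both the weights and the restrictions.

\begin{theorem}\label{ThmBoard}
Given a board with $r$ vertices, integer weights and bonuses, mass $\Omega$ and value $v$, one can construct in time polynomial in $\Omega$ an unweighted tree $T$ with $O(r^4\Omega)$ vertices, and integers $k$ and $K$, such that
\[
\val(T,k)=K+v .
\]
The tree $T$ contains the board. Under any maxmin strategy on $T$, the set of seeded red options is distributed as a maxmin strategy of the board.
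\end{theorem}

The proof is independent of the rest of the paper and is given in the Appendix.

\subsection{Systems with Prescribed Marginals}

Our reduction starts from the following problem.

\begin{definition}
A {\em system} consists of variables $x_1,\dots,x_N\in\{0,1\}$, equations of the form $x(S)=1$, where $S\ne\emptyset$ and $x(S)=\sum_{i\in S}x_i$, and pairwise disjoint nonempty sets of variables called {\em blocks}. It is {\em feasible} if there is a distribution on its solutions under which, within each block, the variables are independent and each equals $1$ with probability $1/8$.
\end{definition}

\begin{lemma}\label{LemSystems}
Deciding whether a system is feasible is EXP-hard. For systems without blocks it is NP-hard.
\end{lemma}

\begin{proof}
Equations of this form can express any circuit (compare \cite{Schaefer}). For $z=\mathrm{NAND}(u,v)$, take four new variables and the equations
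\begin{gather*}
y_{00}+y_{01}+y_{10}+y_{11}=1,\qquad y_{11}+z=1,\\
y_{00}+y_{01}+u=1,\qquad y_{00}+y_{10}+v=1 .
\end{gather*}
One more equation sets the output of the circuit to $1$. The solutions then correspond to the accepted inputs, which proves the second statement.

Now fix a language in EXP and an input. The computation of a one-tape machine for the language can be written as a table over a fixed alphabet, with rows $0,\dots,R$ and columns indexed modulo $R$, where $R$ has polynomially many bits. Each entry of row $0$ is computable in polynomial time. For $t\ge1$, entry $(t,j)$ is a fixed function $\psi$ of the entries $(t-1,j+e)$, $e\in\{-1,0,1\}$. The input is accepted if and only if entry $(R,0)$ is a special accepting symbol.

We form a hypergraph with seven classes of vertices. One class consists of the positions $c=(t,j)$ with $t\geq1$. For each $e$ there is a class of vertices $\mathrm{in}_e(c,\sigma)$ and a class of vertices $\mathrm{out}_e(c,\sigma)$, where $\sigma$ is a symbol. There are three kinds of edges.
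\begin{itemize}
\item[(i)] A {\em tile} at $c$ consists of $c$ and the six vertices $\mathrm{in}_e(c,\sigma_e)$ and $\mathrm{out}_e(c,\sigma)$, where $\sigma=\psi(\sigma_{-1},\sigma_0,\sigma_1)$. In row $1$ we allow only the triple $(\sigma_{-1},\sigma_0,\sigma_1)$ read from row $0$. At $(R,0)$ we require $\sigma$ to be accepting.
\item[(ii)] For $t\geq2$ there are the pairs $\{\mathrm{out}_e((t-1,j+e),\sigma),\ \mathrm{in}_e((t,j),\sigma)\}$.
\item[(iii)] Each in-vertex of row $1$ and each out-vertex of row $R$ is a singleton edge.
\end{itemize}
A fractional perfect matching assigns nonnegative numbers $y_E$ to the edges, with total $1$ at each vertex. In such a matching the tiles at $c$ have total $1$. Also, the tiles through one end of a pair have the same total as the tiles through the other end. By induction on $t$, only the tile describing the true computation at $c$ can have $y_E>0$, so the input is accepted. Conversely, if the input is accepted, the true tiles together with the pairs and singletons disjoint from them form a perfect matching.

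Describe the vertices of each class by strings of $\ell\geq2$ bits, with $\ell$ polynomial. The {\em name} of a vertex is its description followed by the complement of that description. Let $\pi$ be the distribution of $2\ell$ independent bits of mean $1/8$. Every name has probability $\eta=(7/64)^\ell$ under $\pi$, and there are at most $7\cdot2^\ell\leq1/\eta$ vertices.

Take one block of $2\ell$ variables for each class. Add the equations of a polynomial-size circuit checking that the set of vertices named by the seven blocks is an edge or is empty. Here a string that is not a name contributes no vertex.

If this system is feasible, then $y_E=\Pr(\text{the named set is }E)/\eta$ is a fractional perfect matching. Conversely, given such a matching, we have $\sum_E\eta y_E\leq1$. Choose $E$ with probability $\eta y_E$, and the empty set with the remaining probability. For each class missed by the chosen set, draw a string from $\pi$ conditioned on not being a name. Every name then has probability $\eta$, so every block has distribution $\pi$.
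\end{proof}

We put systems in a normal form. Replace each variable by a run of consecutive new variables, connected by equations $x_{i-1}+x_i=1$, which we call {\em links}. The odd positions of the run are copies of the old variable. Use a different copy for each of its occurrences in an old equation or a block, and call the old equations {\em clauses}. This preserves feasibility. From now on, every equation is a link or a clause, and the clauses and blocks are pairwise disjoint.

\section{Gains Determined by Distances}\label{SecVoronoi}

We first show that many seeds do not by themselves make the game hard. The {\em Voronoi gain} of Player 1 is the number of vertices $v$ with $d(v,X)<d(v,Y)$. In this section only, the players may have different numbers $k_1,k_2\geq1$ of seeds.

\begin{theorem}\label{ThmVoronoi}
On a tree, the value and a maxmin strategy for the Voronoi gain can be computed in time polynomial in $n$, for all $k_1$ and $k_2$. The same holds for competitive diffusion when $k_1=1$ and $k_2$ is arbitrary.
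\end{theorem}

\begin{proof}
Let $\xi(X)$ be the vector with entries $[d(v,X)=t]$, for $v\in V(T)$ and $0\leq t<n$. Let $P_k$ be the convex hull of these vectors over all $k$-sets. The Voronoi gain is $\xi(X)^{\top}Q\,\xi(Y)$ for an explicit $0/1$ matrix $Q$. The value is therefore the largest $z$ for which some $\xi\in P_{k_1}$ satisfies $z\leq\xi^{\top}Q\zeta$ for all $\zeta\in P_{k_2}$.

A labelling of $T$ by $0,\dots,n-1$ is the distance function of its zero set if and only if adjacent labels differ by at most $1$ and every positive label is adjacent to a smaller one. Hence any linear function can be optimized over $P_k$ by dynamic programming. The state of a rooted subtree records the label of its root, its number of zeros, and whether its root has a child with a smaller label.

For rational polyhedra whose facets have polynomial encoding length, optimization and separation are polynomially equivalent. Given either, a point of such a polytope can be written as a convex combination of vertices in polynomial time \cite[Chapter 6]{GLS}. So we can separate both families of constraints above, solve the linear program, and decompose the optimal $\xi$ into a mixed strategy.

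For the last statement we show that the two gains agree when $X=\{x\}$. By induction on the distance, a vertex strictly closer to one seed set takes its colour, at the time given by that distance. Suppose that $d(v,Y)\leq d(v,x)$, and let $u$ be the first vertex with this property on the path from $x$ to $v$. If $u\notin Y$, the neighbour of $u$ towards a nearest vertex of $Y$ is not the predecessor of $u$ on this path. That neighbour is thus strictly closer to $Y$, and is blue at time $d(u,Y)-1$. So in all cases $u$ is never red, and neither is $v$.
\end{proof}

\section{Gates and Cells}

Fix a system in normal form with $N$ variables. We build a board with one branch, called a cell, for each variable. A cell can send only one signal to the root, so the different equations will be checked at different times. The probability that the root is still white at a given time will be a product over the cells. At the time assigned to an equation or a block, only the factors of its own variables will vary.

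\subsection{Switches, Gates and Probes}

Every terminal mentioned below is a new leaf.

\begin{definition}
A {\em switch} is a vertex joined to a red option by a path of length $2$ and to a red source by a path of length $3$. It is {\em on} if the option is selected, and {\em off} otherwise.

A {\em gate of order $d$} has a {\em centre}, adjacent to an {\em inlet} and to {\em junctions} numbered $1,\dots,d$. Junction $j$ is joined by paths of length $3$ to a red option and to a blue option. These are the options of {\em index} $j$.

A {\em probe} is a gate of order $8$ with two changes. Its inlet is joined to a red source by a path of length $5$. The path from junction $1$ to its red option is replaced by an edge to a switch, whose option serves as the red option of index $1$.
\end{definition}

A switch turns red at time $2$ if it is on, and grey at time $3$ if it is off. Let $I$ and $J$ be the sets of indices selected in a gate by Players 1 and 2. At time $3$, the junctions in $I\setminus J$ turn red, those in $J\setminus I$ turn blue, and those in $I\cap J$ turn grey. Any other junction turns grey at time $4$, unless it is junction $1$ of a probe, which then turns red. Consequently, at time $4$ the centre is
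\begin{equation}\label{EqCentre}
\text{red if }J\subsetneq I,\qquad\text{blue if }I\subsetneq J,\qquad\text{white if }I=J,\qquad\text{grey otherwise.}
\end{equation}
The paths that we attach next are too long to affect these events.

\subsection{The Board of a System}

Give the link $x_{i-1}+x_i=1$ the {\em level} $2i$. Give the clauses and blocks the distinct levels $2N+6,2N+8,\dots$, which are at most $4N+4$. For each variable define
\begin{align*}
p_i&=2i+1-[\,x_{i-1}+x_i=1\text{ is a link}\,],\\
q_i&=2i+2+[\,x_i+x_{i+1}=1\text{ is a link}\,],\\
s_i&=\begin{cases}
t&\text{if $x_i$ is in a clause of level $t$,}\\
t-1&\text{if $x_i$ is in a block of level $t$,}\\
2N+5&\text{otherwise.}
\end{cases}
\end{align*}
Thus $p_i<q_i<2N+3<s_i$. The even numbers $t$ with $p_i\leq t<q_i$ are exactly the levels of the links containing $x_i$. Put $M=4N+7$, $L=M+20$ and $D=8N$.

\begin{definition}
{\em Cell $i$} has an {\em outer gate} of order $D$, whose inlet is called the {\em hub}. The following are attached to the hub.
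\begin{itemize}
\item[(i)] A red source, by a path of length $L+s_i+2$.
\item[(ii)] A blue source, by a path of length $3L$ called the {\em ruler} of the cell. Its interior vertex at distance $j$ from the hub has {\em level} $2L-2j-1$.
\item[(iii)] Two {\em channels}. The first has parameters $(t^-,t^+)=(p_i,s_i+1)$ and the second has $(t^-,t^+)=(q_i,s_i)$. A channel has a gate of order $8$, whose centre is joined to the hub by a path of length $L-6$. The inlet of this gate is joined to a switch by a path of length $t^-+3$, and to a red source by a path of length $t^++5$.
\item[(iv)] If $x_i$ is in a block, a probe, whose centre is joined to the hub by a path of length $L+s_i-5$.
\end{itemize}
The gates in (iii) and (iv) are {\em inner gates}. The options of the switches in (iii) are the first and second {\em channel options}; they belong to no gate.

The board consists of the $N$ cells and a {\em root}. The root is joined to the centre of each outer gate by a path of length $2L-1$, and to a red source by a path of length $3L+M$. It is also joined to a blue source by a path of length $5L+1$, the {\em main ruler}, whose interior vertex at distance $j$ from the root has level $2L-2j$. The number $m$ is the number of gates.
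\end{definition}

The ruler of a cell contains every odd level in $[0,M]$, and the main ruler contains every even one.

A player's selection is {\em regular at a gate} if it contains exactly one option of that gate, and {\em regular} if this holds at all gates. When both players are regular at a gate, the gate is {\em open} if their indices agree. By (\ref{EqCentre}), its centre is grey otherwise. We write $a_i$ and $b_i$ for the indices of Players 1 and 2 at the probe of cell $i$.

\begin{lemma}\label{LemGate}
Consider an inner gate in any play, or an outer gate in a play where both players are regular at all inner gates. The centre ends red if and only if $J\subseteq I$. The inlet fails to end red if and only if $I\subsetneq J$.
\end{lemma}

\begin{proof}
The inlet is white at time $4$, so if $I\subsetneq J$ it turns blue or grey at time $5$. Otherwise, by (\ref{EqCentre}), the centre is red or grey at time $4$, or else $I=J$ and no junction is ever blue. It remains to check that blue cannot arrive from elsewhere before red reaches the inlet and, one step later, a white centre.

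No blue passes a switch. Red reaches the inlet of an inner gate by time $M+5$, while a colour from the hub needs $L-6>M+6$ steps to reach the centre. For an outer gate, red reaches the hub by time $L+M$, and no centre of an inner gate is blue. Blue needs $3L$ steps along the ruler, and a colour from the root needs $2L-1>L+M+1$ steps to reach the centre.
\end{proof}

Suppose that both players are regular. Let $\tau_i$ be the minimum of $s_i+2$ and of the following numbers, taken over the {\em open} inner gates of cell $i$:
\begin{itemize}
\item for a channel, $t^-$ if its switch is on and $t^+$ if it is off;
\item for a probe, $s_i+[a_i=1]$.
\end{itemize}
Let $\tau$ be the minimum of $M$ and of those $\tau_i$ for which the outer gate is open.

\begin{lemma}\label{LemTiming}
Suppose that both players are regular. The vertex of level $t$ on the ruler of cell $i$ ends red if and only if $\tau_i\leq t$. The vertex of level $t$ on the main ruler ends red if and only if $\tau\leq t$. The final colouring of a cell depends only on the selections in that cell. All vertices outside the cells and the main ruler end red.
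\end{lemma}

\begin{proof}
The centre of an open channel turns red at time $t^-+6$ or $t^++6$, according to its switch. The centre of an open probe turns red at time $5$ from junction $1$ if $a_i\neq1$, and at time $6$ from the inlet if $a_i=1$. Adding the path lengths, the hub turns red at time $L+\tau_i$ and the root at time $3L+\tau$. As in Lemma \ref{LemGate}, each centre ceases to be white before anything reaches it from the direction of the root. This gives the last two statements.

The vertex at distance $j$ along the ruler of cell $i$ ends red exactly when $L+\tau_i+j<3L-j$. On the main ruler the condition is $3L+\tau+j<5L+1-j$. These are the stated inequalities.
\end{proof}

\subsection{Fair Play}

A regular selection of Player 1 is {\em honest}, with assignment $x\in\{0,1\}^N$, if it satisfies two conditions in every cell. First, it contains exactly one channel option: the first if $x_i=1$ and the second if $x_i=0$. Second, if the cell has a probe, then $x_i=[a_i=1]$.

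A random play is {\em fair} if Player 1 is honest, Player 2 is regular, $x$ and all probe indices are fixed, and each other gate is open independently with probability one over its order. Either player can ensure the last condition alone, by choosing the indices at those gates uniformly and independently. We write $U$ for the strategy of Player 2 that chooses all his indices in this way, including those at the probes.

Put
\[
\varphi_j=1-\frac{1-(7/8)^j}{D},\qquad \varphi_\infty=1-\frac1D,\qquad
\kappa(a,b)=\begin{cases}\varphi_\infty&\text{if }a=b,\\ \varphi_2&\text{if }a\neq b.\end{cases}
\]
If $x_i=1$, the two channels of cell $i$ offer the times $p_i$ and $s_i$. If $x_i=0$, they offer $s_i+1$ and $q_i$. Hence in fair play, for even $t<M$, we have $\Pr(\tau>t)=\prod_iF_i(t)$, where
\[
F_i(t)=\begin{cases}
1&\text{if }t<p_i,\\
\varphi_{x_i}&\text{if }p_i\leq t<q_i,\\
\varphi_1&\text{if }q_i\leq t<s_i,\\
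\varphi_{1+x_i}&\text{if }t=s_i,\\
\varphi_2&\text{if $t=s_i+1$ and cell $i$ has no open probe,}\\
\varphi_\infty&\text{otherwise.}
\end{cases}
\]
The case $t=s_i$ does not arise in a cell with a probe, because $s_i$ is odd there. By the choice of levels,
\begin{equation}\label{EqLevels}
\Pr(\tau>t)=\begin{cases}
C_S\,\rho_S^{\,x(S)}&\text{if $t$ is the level of an equation $x(S)=1$,}\\[2pt]
C_B\prod_{i\in B}\kappa(a_i,b_i)&\text{if $t$ is the level of a block $B$,}
\end{cases}
\end{equation}
and $\Pr(\tau>t)$ is a constant for every other even $t$. Here $\rho_S=\varphi_1$ for a link and $\rho_S=\varphi_2/\varphi_1$ for a clause, so $1-\rho_S\geq1/(10D)$. The constants $C_S$ and $C_B$ are explicit rational numbers, and are at least $(1-1/D)^N\geq7/8$.

\section{Lower Bounds for Trees}

\subsection{Weights and Bonuses}

Start with all weights equal to $1$ and all bonuses equal to $0$. We change them in four steps. The first rewards solutions, the second rewards honesty, the third removes unwanted preferences of both players, and the fourth enforces regularity.

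\medskip\noindent\textsc{Step 1.}
For each equation $x(S)=1$, give weight $W_1=1000D^2$ to the vertex of its level on the main ruler. Subtract $\lambda_S=\lfloor W_1C_S(1-\rho_S)\rfloor-1$ from the bonus of the first channel option of each cell $i\in S$. In fair play, this vertex and these bonuses contribute $f_S(x(S))$ in expectation, where
\[
f_S(j)=W_1\bigl(1-C_S\rho_S^{\,j}\bigr)-\lambda_Sj .
\]
We have $1\leq f_S(1)-f_S(0)<2$. The next difference $f_S(2)-f_S(1)$ is smaller by $W_1C_S(1-\rho_S)^2>8$. Since $f_S$ is concave,
\begin{equation}\label{EqPeak}
f_S(j)\leq f_S(1)-1\qquad\text{for all integers }j\geq0,\ j\neq1 .
\end{equation}

\medskip\noindent\textsc{Step 2.}
Let $\Omega_1$ be the mass after Step 1, and let $W_2=5\Omega_1$. In every cell, add $128W_2$ to the weight of the ruler vertex of level $2N+3$, and subtract $15W_2$ from the bonuses of both channel options. In a cell with a probe, also add $1024W_2$ to the weight of the ruler vertex of level $s_i$. In such a cell, subtract $105W_2$ from the bonuses of the first channel option and of the red probe options of indices $2,\dots,8$.

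Consider a regular selection of Player 1 against $U$. If it contains $j\in\{0,1,2\}$ channel options of the cell, the first change contributes in expectation
\[
128W_2\bigl(1-(7/8)^j\bigr)-15W_2j=W_2[j=1].
\]
With $j'=[\text{the first channel option is selected}]+[a_i\neq1]$, the second contributes
\[
1024W_2\bigl(1-(7/8)^{1+j'}\bigr)-105W_2j'=128W_2+7W_2[j'=1].
\]
So against $U$, all honest selections receive the same amount from Step 2 in each cell. Any other regular selection receives at least $W_2$ less in total.

\medskip\noindent\textsc{Step 3.}
The {\em payoff of a cell} is the weight of its red vertices plus the bonuses of its selected options, not counting the amounts from Step 1. In regular play it depends only on the selections in the cell, by Lemma \ref{LemTiming}. By symmetry, a gate other than a probe affects it only through being open or not. Let $g_i$ be its expectation in fair play.

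If cell $i$ has no probe, then $g_i$ depends only on $x_i$. Adjust the bonus of the first channel option so that the two values agree.

If cell $i$ has a probe, then $g_i$ is an $8\times8$ matrix $g_i(a_i,b_i)$, invariant under simultaneous permutations of the indices $2,\dots,8$. Thus rows $2,\dots,8$ have equal means, and so do columns $2,\dots,8$. The bonus of the first channel option shifts row $1$, and that of the blue probe option of index $1$ shifts column $1$. Adjust them so that all row means agree and all column means agree. Neither adjustment disturbs the other.

The values or row means being equalized are payoffs against $U$, to which Step 2 contributes equally. Hence the adjustment of a channel option is at most the number of vertices of its cell in absolute value. All adjustments are multiples of $1/(512D)$.

\medskip\noindent\textsc{Step 4.}
To {\em reinforce} a gate by $W$ is to add $2W$ to the weights of its centre and its inlet, subtract $W$ from the bonus of each of its red options, and add $W$ to the bonus of each of its blue options. Reinforce all outer gates by $W_3=12\lceil\Omega_3\rceil$, where $\Omega_3$ is the mass after Step 3. Let $\Omega_4$ be the resulting mass, and reinforce all inner gates by $W_4=12\lceil\Omega_4\rceil$. In regular play, a reinforcement contributes $2W(1+[\text{the gate is open}])$. It therefore preserves the equalities of Step 3.

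\medskip
The board has $O(N^2)$ vertices and mass $N^{O(1)}$, and it is constructed in polynomial time. All its weights and bonuses are multiples of $1/(512D)$.

\subsection{The Value of the Board}

\begin{lemma}\label{LemRegular}
Suppose that one player uses a mixture of regular selections in which the index at each gate is uniformly distributed. Then, for the other player, every irregular selection is worse than every regular one by at least $1$. Moreover, against $U$, every selection of Player 1 that is not honest is worse than every honest one by at least $1$.
\end{lemma}

\begin{proof}
Consider a gate of order $d\geq8$, reinforced by $W$, to which Lemma \ref{LemGate} applies. We compute the expected contribution of the reinforcement, omitting the constant bonus of the regular player.

If Player 1 selects $j$ indices against a uniform index, the contribution is $0$ for $j=0$, and $(2+2j/d-j)W$ for $j\geq1$. If Player 2 selects $j$ indices against a uniform index, it is
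\[
4W\ \text{ for }j=0,\qquad(3+2/d)W\ \text{ for }j=1,\qquad(2-2j/d+j)W\ \text{ for }j\geq2 .
\]
For either player, $j=1$ is better than any other $j$ by at least $W/4$.

A selection that is irregular at some inner gate therefore loses at least $W_4/4\geq3\Omega_4$ on the inner reinforcements. The rest of the payoff varies by at most $2\Omega_4$. If a selection is irregular only at outer gates, the inner reinforcements contribute the same as for a regular selection. It then loses at least $3\Omega_3$ on the outer reinforcements, and the rest varies by at most $2\Omega_3$. This proves the first statement.

Against $U$, a regular selection that is not honest loses at least $5\Omega_1$ in Step 2. Step 4 and the blue bonuses of Step 3 contribute equally for all regular selections. The remaining part of the payoff has absolute value at most $2\Omega_1$, so it varies by at most $4\Omega_1$. This proves the second statement.
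\end{proof}

\begin{theorem}\label{ThmValue}
There is a rational number $\Theta$, computable from the system in polynomial time, with the following properties.
\begin{itemize}
\item[(i)] The value of the board is at most $\Theta$, with equality if and only if the system is feasible.
\item[(ii)] If the system has no solution, the value is at most $\Theta-1$.
\item[(iii)] If the system is feasible, every maxmin strategy uses only honest selections, and makes $(a_i)_{i\in B}$ uniform on $\{1,\dots,8\}^B$ for each block $B$.
\end{itemize}
\end{theorem}

\begin{proof}
For a cell with a probe, let $G_i$ be the matrix $g_i$, computed with the final weights and bonuses, minus the mean of its entries. Its rows and columns sum to zero. Separating the reinforcement of the probe, we can write
\begin{equation}\label{EqG}
G_i(a,b)=2W_4\bigl([a=b]-\tfrac18\bigr)+G_i'(a,b),\qquad|G_i'(a,b)|\leq2\Omega_4\leq W_4/6,
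\end{equation}
and the rows and columns of $G_i'$ also sum to zero. Let $\bar\kappa=(\varphi_\infty+7\varphi_2)/8$, the mean of each row and column of $\kappa$. By Lemma \ref{LemTiming}, (\ref{EqLevels}) and Step 3, the expected payoff of a fair play is
\begin{equation}\label{EqPayoff}
\Theta-\sum_S\bigl(f_S(1)-f_S(x(S))\bigr)+\sum_B\sum_{i\in B}G_i(a_i,b_i)
-\sum_BC_B\Bigl(\prod_{i\in B}\kappa(a_i,b_i)-\bar\kappa^{|B|}\Bigr),
\end{equation}
where $\Theta$ collects the constant terms. Each $g_i$ is found from a bounded number of simulations of its cell, and each level of the main ruler contributes an explicit product. So $\Theta$ is computable in polynomial time.

The last two sums in (\ref{EqPayoff}) average to zero when the $b_i$ are uniform and independent. By (\ref{EqPeak}) and Lemma \ref{LemRegular}, a selection of Player 1 therefore earns exactly $\Theta$ against $U$ if it is honest and $x$ is a solution. Otherwise it earns at most $\Theta-1$. This proves (ii) and the inequality in (i).

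Suppose that the system is feasible. Player 1 draws a solution $x$ from a distribution witnessing this, and plays honestly. At a probe, she takes $a_i=1$ if $x_i=1$, and a uniform index from $2,\dots,8$ otherwise. At every other gate she takes a uniform index. Given $x$, these choices are independent. Then $(a_i)_{i\in B}$ is uniform for every block $B$, so by (\ref{EqPayoff}) she earns $\Theta$ against every regular selection. By Lemma \ref{LemRegular}, she earns more against irregular ones. Thus the value is $\Theta$.

Conversely, suppose that a mixed strategy guarantees $\Theta$. Since it earns $\Theta$ against $U$, it uses only honest selections whose assignments are solutions. It also earns exactly $\Theta$ against every regular selection, since these form the support of $U$. Hence, for every choice of the $b_i$,
\begin{equation}\label{EqIndifferent}
\mathbb{E}\Bigl(\sum_B\sum_{i\in B}G_i(a_i,b_i)-\sum_BC_B\Bigl(\prod_{i\in B}\kappa(a_i,b_i)-\bar\kappa^{|B|}\Bigr)\Bigr)=0 .
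\end{equation}

We first show that each $a_i$ is uniform. Fix $i\in B$ and put $\delta_a=\Pr(a_i=a)-1/8$. Set $b_i=b$ and average (\ref{EqIndifferent}) over the other probe indices of Player 2. Using (\ref{EqG}), we obtain
\[
(2W_4+\gamma)\,\delta_b+\sum_{a=1}^8\delta_aG_i'(a,b)=0,\qquad
\gamma=C_B\,\bar\kappa^{|B|-1}(\varphi_2-\varphi_\infty)>0 .
\]
Choose $b$ with $|\delta_b|$ largest. The sum has absolute value at most $\frac86W_4|\delta_b|$, which forces $\delta_b=0$. So $a_i$ is uniform, and all the terms $G_i$ in (\ref{EqIndifferent}) have expectation zero.

Now fix a block $B$ and average (\ref{EqIndifferent}) over the $b_i$ outside $B$. This gives
\[
\mathbb{E}\prod_{i\in B}\kappa(a_i,b_i)=\bar\kappa^{|B|}\qquad\text{for all }(b_i)_{i\in B}.
\]
These are linear equations for the distribution of $(a_i)_{i\in B}$, and the uniform distribution satisfies them. Their matrix is a Kronecker power of $\kappa$. It is invertible, because the eigenvalues $8\bar\kappa$ and $\varphi_\infty-\varphi_2$ of $\kappa$ are nonzero. Hence $(a_i)_{i\in B}$ is uniform. The variables $x_i=[a_i=1]$ of each block are then independent with mean $1/8$, so the system is feasible. This completes (i) and proves (iii).
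\end{proof}

\subsection{The Safety Value}

We now return to the unrestricted game on unweighted trees.

\begin{theorem}\label{ThmMain}
Consider two-player competitive diffusion on an unweighted tree $T$ with $n$ vertices and $k$ seeds per player.
\begin{itemize}
\item[(a)] Given $T$, $k$ and a rational number $\theta$ in binary, deciding whether $\val(T,k)\geq\theta$ is EXP-complete under polynomial-time many-one reductions. In particular, for some $c>0$, no deterministic algorithm decides it in time $O(2^{\ell^c})$ on inputs of length $\ell$.
\item[(b)] For some $c>0$ and infinitely many $n$, there are $T$ and $k$ such that every maxmin strategy gives positive probability to at least $2^{n^c}$ seed sets.
\item[(c)] For each fixed $0<\varepsilon<1$, it is NP-hard, given $T$ and $k$, to approximate $\val(T,k)$ within an additive error of $n^{1-\varepsilon}$.
\end{itemize}
\end{theorem}

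\begin{proof}
Take a system in normal form with $N\geq2$ variables, and an integer $\Lambda\geq1$. Multiply the weights and bonuses of its board by $512D\Lambda$, which makes them integers, and apply Theorem \ref{ThmBoard}. We obtain $T$, $k$ and $K$ with $n\leq N^{C}\Lambda$ for an absolute constant $C$. Put $\theta=K+512D\Lambda\Theta$.

(a) Let $\Lambda=1$. By Theorem \ref{ThmValue}(i), $\val(T,k)\geq\theta$ if and only if the system is feasible. Hardness follows from Lemma \ref{LemSystems}. The problem is in EXP because the game matrix has at most $2^n$ rows and columns, and its value is found by linear programming. The bound on the running time follows from the deterministic time hierarchy theorem.

(b) Let $\Lambda=1$, and take the feasible system with no equations and one block containing all $N$ variables. By Theorems \ref{ThmBoard} and \ref{ThmValue}(iii), every maxmin strategy uses at least $8^N\geq2^{n^{1/C}}$ seed sets.

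(c) Take a system without blocks and $\Lambda=N^{\lceil C/\varepsilon\rceil}$, so that $n^{1-\varepsilon}\leq\Lambda$. The safety value is $\theta$ if the system has a solution, and at most $\theta-512D\Lambda$ otherwise. An approximation within $\Lambda$ distinguishes these cases, which is NP-hard by Lemma \ref{LemSystems}.
\end{proof}

\section{Conclusion and Future Work}

On trees, optimal safe strategies can be computed in polynomial time when Player 1 has one seed, or when the Voronoi gain is used. When both players have many seeds and grey vertices block the diffusion, the safety value is EXP-complete. Thus no polynomial-time extension of the algorithm of \cite{JV} to many seeds can be exact on all trees, and neither can any method that mixes only polynomially many seed sets.

Parts (a) and (b) of Theorem \ref{ThmMain} concern exact optimality. By the sampling theorem of Lipton and Young \cite{LY}, some mixture of $O(\varepsilon^{-2}k\log n)$ seed sets always comes within $\varepsilon n$ of the safety value. Our results do not decide whether such a mixture can be found in polynomial time for fixed $\varepsilon$. Our trees also have vertices of large degree, and $k$ grows polynomially with $n$. It would be interesting to settle the case of bounded degree, and to know whether the running time $n^{O(k)}$ of linear programming can be improved to $f(k)\,n^{O(1)}$ on trees.

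\begin{thebibliography}{10}

\bibitem{Blotto}
A.~Ahmadinejad, S.~Dehghani, M.~Hajiaghayi, B.~Lucier, H.~Mahini, and S.~Seddighin.
\newblock From duels to battlefields: Computing equilibria of Blotto and other games.
\newblock In {\em Proceedings of AAAI}, 2016.

\bibitem{Alon2010}
N.~Alon, M.~Feldman, A.~D. Procaccia, and M.~Tennenholtz.
\newblock A note on competitive diffusion through social networks.
\newblock {\em Information Processing Letters}, 110(6):221--225, 2010.

\bibitem{BJNR}
D.~Boudreau, J.~Janssen, R.~Nowakowski, and E.~Roshanbin.
\newblock Safe strategies for competitive diffusion in social networks.
\newblock Manuscript, as cited in \cite{JV}.

\bibitem{BFT}
L.~Bulteau, V.~Froese, and N.~Talmon.
\newblock Multi-player diffusion games on graph classes.
\newblock arXiv:1412.2544, 2014.

\bibitem{EB}
S.~R. Etesami and T.~Ba\c{s}ar.
\newblock Complexity of equilibrium in diffusion games on social networks.
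\newblock arXiv:1403.3881, 2014.

\bibitem{FKS}
J.~Feigenbaum, D.~Koller, and P.~Shor.
\newblock A game-theoretic classification of interactive complexity classes.
\newblock In {\em Proceedings of the Tenth Annual IEEE Conference on Structure in Complexity Theory}, pages 227--237, 1995.

\bibitem{GK}
S.~Goyal and M.~Kearns.
\newblock Competitive contagion in networks.
\newblock In {\em Proceedings of STOC}, pages 759--774, 2012.

\bibitem{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\newblock {\em Geometric Algorithms and Combinatorial Optimization}.
\newblock Springer, 1988.

\bibitem{Ianovski}
E.~Ianovski.
\newblock DValue for Boolean games is EXP-complete.
\newblock arXiv:1403.7428, 2014.

\bibitem{Duel}
N.~Immorlica, A.~T. Kalai, B.~Lucier, A.~Moitra, A.~Postlewaite, and M.~Tennenholtz.
\newblock Dueling algorithms.
\newblock In {\em Proceedings of STOC}, 2011.

\bibitem{Ito}
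T.~Ito, Y.~Otachi, T.~Saitoh, H.~Satoh, A.~Suzuki, K.~Uchizawa, R.~Uehara, K.~Yamanaka, and X.~Zhou.
\newblock Computational complexity of competitive diffusion on (un)weighted graphs.
\newblock arXiv:1412.3334, 2014.

\bibitem{JV}
J.~Janssen and C.~Vautour.
\newblock Finding safe strategies for competitive diffusion on trees.
\newblock arXiv:1404.5356, 2014.

\bibitem{LY}
R.~J. Lipton and N.~E. Young.
\newblock Simple strategies for large zero-sum games with applications to complexity theory.
\newblock In {\em Proceedings of STOC}, 1994.

\bibitem{Schaefer}
T.~J. Schaefer.
\newblock The complexity of satisfiability problems.
\newblock In {\em Proceedings of STOC}, pages 216--226, 1978.

\bibitem{SM}
L.~Small and O.~Mason.
\newblock Nash equilibria for competitive information diffusion on trees.
\newblock {\em Information Processing Letters}, 113(7):217--219, 2013.

\bibitem{TAM}
V.~Tzoumas, C.~Amanatidis, and E.~Markakis.
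\newblock A game-theoretic analysis of a competitive diffusion process over social networks.
\newblock In {\em Internet and Network Economics}, volume 7695 of {\em Lecture Notes in Computer Science}, pages 1--14. Springer, 2012.

\end{thebibliography}

\section*{Appendix: Proof of Theorem \ref{ThmBoard}}

\begin{proof}
We surround the terminals with heavy vertices, so that each player's seeds hold the other player's seeds in place.

\medskip\noindent{\em The tree.}
Enlarge the board in four stages.
\begin{enumerate}
\item To each red option attach a pendant edge and a pendant path of length $2$. The two new leaves are blue sources.
\item To each blue terminal $v$, old or new, attach two pendant edges and two pendant paths of length $2$. The four new leaves are red sources. The two adjacent to $v$ are the {\em guards} of $v$, and the two middle vertices are the {\em markers} of $v$.
\item To each red source $u$, old or new, attach two pendant paths $u,y,g$. Call $y$ a {\em blue lock}, with guards $u$ and $g$, and call $g$ a {\em red lock}.
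\item Let $f_1$ be the number of red sources and red locks, $f_2$ the number of blue sources and blue locks so far, and $o_1$ and $o_2$ the numbers of red and blue options. Put $k=f_1+o_1+1$ and $q=k-f_2-m$. Attach $q$ further paths $u,y,g$ to one red source $u$. Each $y$ is again a blue lock with guards $u$ and $g$, but each $g$ is now called a {\em spare}.
\end{enumerate}
Each red source accounts for three vertices in $f_1$ and two locks in $f_2$, and there are more red sources than blue terminals. Hence $f_1\geq f_2+m$ and $q\geq o_1+1$.

Sources and locks are {\em fixed sites}. The {\em red sites} are the fixed red sites, the red options and the spares. The {\em blue sites} are the $k-m$ fixed blue sites and the blue options. A $k$-set is {\em legal} for a player if it consists of sites of that player's colour and contains all the fixed ones. A legal $Y$ contains exactly $m$ blue options. A legal $X$ may contain any set of red options, and contains at least one spare.

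Let $r'=O(r)$ be the number of vertices so far, and note that $2k\leq r'$. Put
\[
\Delta=\Omega+2r',\qquad w=3\Delta,\qquad h=2r'w,\qquad H=4r'h .
\]
Each vertex of the board starts with its own weight, increased by its bonus if it is a red option and decreased by its bonus if it is a blue option. The middle vertices of stage 1 start with weight $1$, and the other new vertices with weight $0$. Now add
\begin{itemize}
\item $w$ to each marker;
\item $h$ to each red option and each spare, and $2h$ to each fixed red site;
\item $H$ to each blue option, and $2qH$ to each fixed blue site.
\end{itemize}
All weights are now positive integers. Form $T$ by attaching $\omega-1$ new leaves to each vertex of weight $\omega$; we call these {\em its leaves}. The tree $T$ has $O(r^4\Omega)$ vertices.

A new leaf that is not seeded ends red exactly when its neighbour does. Hence, for all $X$ and $Y$,
\begin{equation}\label{EqScales}
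\Gain(T,X,Y)=H\nu_2+h\nu_1+w\nu_0+E,\qquad|E|\leq\Delta .
\end{equation}
Here $\nu_2$ counts the blue sites that end red, with fixed sites counted $2q$ times. Similarly, $\nu_1$ counts the red sites that end red, with fixed sites counted twice, and $\nu_0$ counts the markers that end red. We always have
\[
2\Delta<w,\qquad w\nu_0+2\Delta<h,\qquad h\nu_1+w\nu_0+2\Delta<H .
\]
So a lexicographically larger triple $(\nu_2,\nu_1,\nu_0)$ gives a strictly larger gain.

\medskip\noindent{\em Both sets are legal.}
At time $1$, the unseeded red options and spares turn blue and the unseeded blue options turn red. The vertices of the board thus evolve as in the game on the board. A marker ends red exactly when its blue terminal is unseeded. A middle vertex of stage 1 never ends red. The triple is therefore always
\[
(\nu_2^*,\nu_1^*,\nu_0^*)=\bigl(o_2-m,\ f_1+k,\ 2(o_2-m)\bigr),
\]
and $E$ is the payoff of the board minus the sum of the bonuses of all blue options. So the gain is the payoff plus an explicit constant $K$. We call these gains {\em legal gains}.

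\medskip\noindent{\em Player 1 deviates.}
Let $Y$ be legal and $X$ illegal. We show that the gain is smaller than every legal gain. No vertex of $Y$ ends red, so $\nu_2\leq\nu_2^*$. It suffices to prove that $\nu_1<\nu_1^*$.

Call a vertex of $X$ a {\em stray} if it is not a red site. Suppose that a red site $u\notin X$ ends red. Then all its neighbours in $Y$ must also be in $X$. This has the following consequences.
\begin{itemize}
\item[(i)] If $u$ is a red source, then $X$ contains both of its blue locks from stage 3.
\item[(ii)] If $u$ is a red lock or a spare, then $X$ contains the adjacent blue lock. That lock is grey, so $X$ also contains a leaf of $u$.
\item[(iii)] If $u$ is a red option, then $X$ contains the adjacent blue source. It also contains another neighbour of $u$, or the blue source at distance $2$. Otherwise, at time $1$ the vertex $u$ would still be white and its middle vertex from stage 1 would be blue.
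\end{itemize}
Group each red source with its two red locks, and let each spare and each red option form a group by itself. The strays that (i)--(iii) provide for different groups are distinct. If $j\geq1$ sites of a group lie outside $X$ and end red, then (i)--(iii) provide at least $j+1$ strays for that group.

Therefore, if $X$ has a stray, at most $k-1$ red sites end red. If it has none, the red sites that end red are those of $X$, and some fixed site is missing. In both cases $\nu_1<f_1+k$.

\medskip\noindent{\em Player 2 deviates.}
Let Player 1 complete her set of red options to a legal set $X$ by choosing the spares uniformly at random. Each spare is then in $X$ with probability at least $1/q$. Let $Y$ be any $k$-set. We show that some legal set, depending only on $Y$, is at least as good for Player 2.

For a blue site $v$, let $\Gamma(v)$ consist of $v$ and its neighbours other than its two guards. The terminals of the board are at distance at least $3$, so these sets are pairwise disjoint. None of them contains a guard of any site. Call $v$ {\em covered} if $Y$ meets $\Gamma(v)$ or contains both guards of $v$.

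If $Y$ contains $j\geq1$ guards, then at most $j-1$ blue sites have both guards in $Y$, because $T$ has no cycle. So at most $k$ sites are covered. If exactly $k$ are covered, then $Y$ consists of one vertex of $\Gamma(v)$ for each covered $v$.

An uncovered site turns red at time $1$ whenever both its guards are in $X$. This is certain for an option, and has probability at least $1/q$ for a fixed site. At least $o_2-m$ sites are uncovered, so $\mathbb{E}\,\nu_2\geq\nu_2^*+1$ unless the covered sites form a legal set. If they do not, then by (\ref{EqScales}) the expected gain exceeds every legal gain.

Suppose then that the covered sites form a legal set $Y'$, and fix a legal $X$. We claim that $\Gain(T,X,Y)\geq\Gain(T,X,Y')$. The uncovered options end red, so $\nu_2\geq\nu_2^*$.

A vertex of $X\cap Y$ can only be a red option, lying in $\Gamma(v)$ for its adjacent blue source $v$. If there is such a vertex, it is grey, so $v$ turns red and $\nu_2>\nu_2^*$. We may thus assume that $X\cap Y=\emptyset$, and then $\nu_1\geq\nu_1^*$.

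No leaf of a marker is in $Y$. So a marker of a blue terminal $v\notin Y$ turns red at time $1$ unless it is itself in $Y$. It follows that both markers of each uncovered option end red, as does at least one marker of each covered terminal outside $Y$. Hence $\nu_0>\nu_0^*$ unless $Y$ contains all covered terminals.

In the remaining case, $Y$ is obtained from $Y'$ by moving some seeds from blue locks to their leaves. Those locks turn grey at time $1$, and their guards are red from the start. The same vertices end red as against $Y'$, which proves the claim.

\medskip\noindent{\em The value.}
By the last part, a maxmin strategy of the board, completed with random spares, guarantees $K$ plus the value of the board on $T$. An optimal strategy of Player 2 on the board holds every legal $X$ to at most this amount, and every illegal $X$ to strictly less. So this amount is $\val(T,k)$. Every maxmin strategy on $T$ therefore uses only legal sets, and its seeded red options form a maxmin strategy of the board.
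\end{proof}

\end{document}
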